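# A SHORT PROOF OF VENEZIA'S THEOREM ON CAPACITY EXPANSION UNDER INCREASED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Venezia showed that, in his model of capacity expansion with linear costs, riskier demand cannot raise the minimal expected discounted cost or lower the critical demands for moving to maximal capacity. We give a short, self-contained proof. We keep the rule that was optimal before risk increased, and show by summing one inequality that its expected cost does not rise. No fixed point theorem or approximation of the value function is needed. The conclusion on costs holds for all concave cost functions. The conclusion on critical demands does not, as an example shows, but it holds if each cost function minus that of the maximal capacity is concave.*

Keywords: Capacity expansion; increasing risk; verification argument.

**Résumé.** — *Venezia a montré que, dans son modèle à coûts linéaires, une demande plus risquée ne peut ni augmenter le coût actualisé moyen minimal, ni abaisser les seuils de passage à la capacité maximale. Nous en donnons une preuve courte, en conservant la règle optimale pour la demande la moins risquée. La première conclusion s'étend aux coûts concaves ; un exemple montre que la seconde peut alors être fausse.*

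## 1. INTRODUCTION

This paper gives a simpler proof of the main comparison theorem of Venezia [1982, Proposition 3.1]. A planner installs finitely many projects to serve a random demand, and operating costs are linear. If demand becomes riskier in the sense of Rothschild and Stiglitz [1970], the theorem says that the minimal expected discounted costs do not rise, and that the critical demands for moving to maximal capacity do not fall.

Venezia first solves a limiting stationary problem by the contraction principle, one capacity at a time, and compares the iterates at the two risk levels. He then carries the comparison back from a distant date by induction, and lets that date tend to infinity. General comparison results for dynamic programs were later given by Müller [1997] and Smith and McCardle [2002]; Light [2020] treats optimal decisions. The usual argument in that theory runs value iteration in both problems, orders the iterates by induction, and appeals to their convergence to the two value functions.

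We never solve or approximate the riskier problem. The planner keeps the old rule and treats the old minimal cost as a budget. By concavity, the budget at each date covers, in expectation, the current outlay and the discounted budget for the next date. Adding over dates proves the cost comparison, in the stronger form that the policy need not even be revised. The same sum proves that the rule was optimal in the first place, so no result from dynamic programming has to be quoted.

The ingredients have known sources. The use of concavity of a minimum of linear functions, and the passage from costs to critical values, are Venezia's. The summation is the classical verification argument for nonnegative costs (*see* Strauch [1966]). Using convexity to control a strategy computed in the wrong model is an idea from option hedging (El Karoui *et al.* [1998], Hobson [1998]). Our contribution is to combine them so that one short lemma yields both the optimal policy and the comparison theorem.

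Section 2 describes the model and proves this lemma. Section 3 proves the theorem and then treats the concave and partly linear costs that Venezia also discusses. Section 4 allows the order of the projects to be chosen. Section 5 shows that his informal extension to concave costs is false for the critical values.

## 2. THE MODEL

The state of the economy $S_t\in\{1,\ldots,I\}$ is a Markov chain with transition probabilities $\pi_{ij}$. Given the chain, the demands $X_t\geq0$ are independent, and $X_t$ has distribution $F_{it}$ when $S_t=i$.

Capacity takes the values $1,\ldots,K$. At date $t$ a planner with capacity $k$ observes $S_t$ and $X_t$, chooses a capacity $m\geq k$, and pays $c_m(X_t)+M_{km}$. The installation costs satisfy $M_{km}\geq0$ and $M_{kk}=0$. The operating costs $c_m$ are continuous, nonnegative and nondecreasing (¹). Larger capacities have higher fixed costs and lower marginal costs:

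$$c_m(0)<c_n(0)\quad\text{and}\quad c_m-c_n\ \text{is strictly increasing},\qquad m<n.\tag{2.1}$$

A policy chooses each capacity as a measurable function of the observations so far. Its *cost* is the expected sum of its payments, discounted by a factor $0<\beta<1$. Let $W_{it}^k$ be the infimum of the costs of all policies starting from $(i,t,k)$, that is, from state $i$ at date $t$ with capacity $k$, before $X_t$ is seen.

We assume that every $W_{it}^K$ is finite. Then so is $W_{it}^k\leq M_{kK}+W_{it}^K$. Venezia's hypotheses imply this assumption, since his $F_{it}$ increase stochastically to limits under which $c_K$ is integrable. We need neither growth nor convergence of demand.

Put

$$\overline W_{i,t+1}^{\,m}=\sum_j\pi_{ij}W_{j,t+1}^m,\qquad u_{it}^{km}(x)=c_m(x)+M_{km}+\beta\,\overline W_{i,t+1}^{\,m},\qquad V_{it}^k(x)=\min_{m\geq k}u_{it}^{km}(x).$$

Let $R$ be the rule that, at $(i,t,k)$ and demand $x$, chooses the largest $m$ attaining this minimum.

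Suppose that a policy answers the first demand $x$ by choosing $m$. Whatever $x$ is, the next state is $j$ with probability $\pi_{ij}$, and the rest of the policy then costs at least $W_{j,t+1}^m$. Given $x$, the policy therefore costs at least $u_{it}^{km}(x)\geq V_{it}^k(x)$. Integrating over $x$ and taking the infimum over policies gives

$$\int V_{it}^k\,dF_{it}\leq W_{it}^k.\tag{2.2}$$

In the following lemma $W$, $V$ and $R$ are still computed from the $F_{it}$, but the actual demand may have other distributions.

**LEMMA 2.1:** *Let $G_{it}$ be demand distributions such that $\int V_{it}^k\,dG_{it}\leq W_{it}^k$ for all $i,t,k$. When demand follows the $G_{it}$, the rule $R$ started from $(i,t,k)$ costs at most $W_{it}^k$.*

*Proof:* Follow $R$. Let $k_n$ be the capacity on entering date $n$, let $C_n$ be the payment at that date, and put $B_n=W_{S_n,n}^{k_n}$. Each $B_n$ is nonnegative and takes finitely many values. We have

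$$E[B_n]\ \geq\ E\big[V_{S_n,n}^{k_n}(X_n)\big]\ =\ E[C_n]+\beta E[B_{n+1}].\tag{2.3}$$

The inequality is the hypothesis, applied conditionally on $(S_n,k_n)$. The equality holds because $R$ attains the minimum defining $V$, and $\overline W_{S_n,n+1}^{\,k_{n+1}}$ is the expectation of $B_{n+1}$ given the observations up to date $n$. Multiply (2.3) by $\beta^{n-t}$, add over $n=t,\ldots,T$, and drop the nonnegative term in $B_{T+1}$. For every $T$ this gives

$$W_{it}^k\ \geq\ \sum_{n=t}^{T}\beta^{n-t}E[C_n].$$

Q.E.D.

**PROPOSITION 2.1:** *The rule $R$ is optimal, and equality holds in (2.2). For fixed $(i,t,k)$, the capacity chosen by $R$ is nondecreasing in the demand. Thus critical values divide the demands into consecutive intervals, possibly empty, on which $R$ chooses $k,k+1,\ldots,K$.*

*Proof:* By (2.2), the lemma applies with $G=F$, so $R$ is optimal. Strict inequality in (2.2) would make (2.3) strict at $n=t$, and $R$ would cost less than the infimum. Finally, if $R$ chooses $n$ at $x$ and $k\leq m<n$, then $u_{it}^{km}-u_{it}^{kn}$ is nonnegative at $x$. By (2.1) it is positive at all larger demands, so $m$ is not chosen there.

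Q.E.D.

If installation costs satisfy $M_{kn}\leq M_{km}+M_{mn}$, the interval of no expansion has positive length. Indeed, for $m>k$ a planner at $k$ can copy one at $m$, so $W_{j,t+1}^k\leq M_{km}+W_{j,t+1}^m$, and hence $u_{it}^{kk}(0)<u_{it}^{km}(0)$.

(¹) Nonnegativity and monotonicity are tacit in Venezia's paper. For linear $c_m$ and bounded mean demands they are no restriction: adding one function $a+bx$ to all the $c_m$ shifts the cost of every policy by the same amount, which depends on demand only through its means.

## 3. EFFECT OF INCREASED UNCERTAINTY ON COSTS AND CRITICAL VALUES

We now compare two risk levels $r_0$ and $r_1$, each satisfying the assumptions of Section 2, with the same transition probabilities and cost functions. We use the definition with which Venezia works. Demand is riskier at $r_1$ if, for all $i$ and $t$, the distributions $F_{it}(\cdot,r_1)$ and $F_{it}(\cdot,r_0)$ have the same finite mean and

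$$\int g(x)\,dF_{it}(x,r_1)\leq\int g(x)\,dF_{it}(x,r_0)\quad\text{for every concave nondecreasing }g.\tag{3.1}$$

Suppose first that costs are linear: $c_m(x)=p_m+q_mx$, with $q_1>\cdots>q_K\geq0$. For $k\leq m<K$, the lines $u_{it}^{km}$ and $u_{it}^{kK}$ cross at

$$\theta_{it}^{km}=\frac{p_K-p_m+M_{kK}-M_{km}+\beta\big(\overline W_{i,t+1}^{\,K}-\overline W_{i,t+1}^{\,m}\big)}{q_m-q_K}.\tag{3.2}$$

Venezia's critical value $\psi_{it}^{kK}$, given by his formula (3.3), is $\theta_{it}^{kk}$. The rule $R$ moves to maximal capacity exactly when demand is at least $\max_{k\leq m<K}\theta_{it}^{km}$. The theorem covers both numbers.

**PROPOSITION 3.1:** *Let costs be linear, and let demand be riskier at $r_1$ than at $r_0$. Then for all $i,t,k$:*

*(a) $W_{it}^k(r_1)\leq W_{it}^k(r_0)$. In fact, the rule $R$ computed at $r_0$ costs at most $W_{it}^k(r_0)$ when used at $r_1$.*

*(b) $\theta_{it}^{km}(r_1)\geq\theta_{it}^{km}(r_0)$ for $k\leq m<K$. In particular, $\psi_{it}^{kK}(r_1)\geq\psi_{it}^{kK}(r_0)$ for $k<K$.*

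*Proof:* The function $V_{it}^k(\cdot,r_0)$ is a minimum of nondecreasing linear functions, so it is concave and nondecreasing. By (3.1) and (2.2),

$$\int V_{it}^k(x,r_0)\,dF_{it}(x,r_1)\leq\int V_{it}^k(x,r_0)\,dF_{it}(x,r_0)\leq W_{it}^k(r_0).$$

Lemma 2.1 gives (a).

At capacity $K$ no decision remains and costs are linear, so $W^K$ depends only on the mean demands and is the same at both risk levels. By (a), $W^m$ does not rise. Now (3.2) gives (b).

Q.E.D.

This completes the proof of Venezia's theorem. We turn to the other shapes of cost function. For these, let $\theta_{it}^{km}$ be the least $x\geq0$ with $u_{it}^{kK}(x)\leq u_{it}^{km}(x)$, or $+\infty$ if there is none. Risk enters this inequality only through the differences $W^K-W^m$, so (b) holds whenever these differences do not fall.

**PROPOSITION 3.2:** *Let demand be riskier at $r_1$ than at $r_0$.*

*(i) If every $c_m$ is concave, then (a) holds.*

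*(ii) If every $c_m-c_K$ is concave, then (b) holds.*

*(iii) Suppose that each $c_m$ is linear on an interval $[0,A_m]$ with $A_m>0$, and that demand is almost surely at most $A_K$ at both risk levels. Suppose also that the rule $R$ computed at $r_0$ always answers a demand $x\leq A_K$ with a capacity $m$ for which $x\leq A_m$. Then (a) and (b) hold.*

*Proof:* (i) The function $V_{it}^k(\cdot,r_0)$ is again concave and nondecreasing, which is all that the proof of (a) used.

(ii) Replace $c_m$ by $c_m-c_K+c_K(0)$. The new costs are concave, nonnegative and nondecreasing, and they satisfy (2.1). At a given risk level, date and state, the replacement changes the cost of every policy by the same finite amount. It therefore leaves $W^K-W^m$ unchanged. For the new costs, $W^K=c_K(0)/(1-\beta)$ at both risk levels, while $W^m$ does not rise by (i).

(iii) On $[0,A_K]$ the function $V_{it}^k(\cdot,r_0)$ is continuous and piecewise linear, and its slope is the marginal cost $q_m\geq0$ of the chosen capacity. These slopes decrease from piece to piece, by Proposition 2.1 and (2.1). Prolonging the last piece beyond $A_K$ gives a concave nondecreasing function and changes neither integral in (3.1). Since $W^K$ again depends only on mean demands, the proof of Proposition 3.1 applies.

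Q.E.D.

For two projects, the last hypothesis in (iii) holds when $u_{it}^{11}$ and $u_{it}^{12}$ always cross below $A_1$. This is Venezia's case of costs that are linear up to a large output.

## 4. THE CASE WHERE THE ORDER OF THE PROJECTS IS FREE

Now let a capacity be a subset $A$ of the finite set $N$ of projects, and let the planner move from $A$ to any superset. Take the minimum defining $V_{it}^A$ over these supersets, and break ties by a fixed order that puts $N$ first.

Inequality (2.2) and Lemma 2.1 did not use the ordering of the capacities. Proposition 3.1 used only linearity and the facts that the maximal capacity is final and has the smallest marginal cost. Hence, for linear costs with $q_A>q_N\geq0$ whenever $A\neq N$, both (a) and (b) hold with the same proof, $N$ taking the place of $K$.

## 5. AN EXAMPLE

Venezia remarks that both conclusions of his Proposition 3.1 persist for concave costs. Proposition 3.2(i) confirms this for (a). We show that (b) can fail.

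Take one state of the economy, $K=2$, $\beta=1/2$, $M_{12}=15$, and

$$c_1(x)=7x,\qquad c_2(x)=4+\frac{6x}{1+x}.$$

Both functions are concave and increasing, and (2.1) holds. Their difference $d=c_1-c_2$ takes the values $-4,\,0,\,6,\,26$ at $x=0,\,1,\,2,\,5$.

Demand has the same distribution at every date. At $r_0$ it is $1$ or $5$, each with probability $1/2$. At $r_1$ it is $0$, $2$ or $5$, with probabilities $1/4$, $1/4$, $1/2$. The mass at $1$ has been spread equally to $0$ and $2$, so demand is riskier at $r_1$.

Put $D=W^1-W^2$. Subtracting the equalities (2.2) for the two capacities gives

$$D=E\big[\min\{d(X)+D/2,\ 15\}\big].$$

The right side has slope at most $1/2$ in $D$, so the solution is unique. Substitution shows that $D(r_0)=10$ and $D(r_1)=32/3$. The critical value $\psi$ satisfies $d(\psi)=15-D/2$, so

$$d(\psi(r_0))=10,\qquad d(\psi(r_1))=29/3.$$

As $d$ is strictly increasing, $\psi(r_1)<\psi(r_0)$.

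Both costs fall, as (a) requires: $W^1$ from $26$ to $77/3$, and $W^2$ from $16$ to $15$. The cost at maximal capacity falls by more, and so expansion becomes worthwhile at a lower demand.

## REFERENCES

N. EL KAROUI, M. JEANBLANC-PICQUÉ and S. SHREVE, *Robustness of the Black and Scholes Formula*, Mathematical Finance, Vol. 8, 1998, pp. 93-126.

D. HOBSON, *Volatility Misspecification, Option Pricing and Superreplication via Coupling*, Annals of Applied Probability, Vol. 8, 1998, pp. 193-205.

B. LIGHT, *Stochastic Comparative Statics in Markov Decision Processes*, arXiv:1904.05481, version of January 2020.

A. MÜLLER, *How Does the Value Function of a Markov Decision Process Depend on the Transition Probabilities?*, Mathematics of Operations Research, Vol. 22, 1997, pp. 872-885.

M. ROTHSCHILD and J. STIGLITZ, *Increasing Risk: I. A Definition*, Journal of Economic Theory, Vol. 2, 1970, pp. 225-243.

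J. SMITH and K. McCARDLE, *Structural Properties of Stochastic Dynamic Programs*, Operations Research, Vol. 50, 2002, pp. 796-809.

R. STRAUCH, *Negative Dynamic Programming*, Annals of Mathematical Statistics, Vol. 37, 1966, pp. 871-890.

I. VENEZIA, *Optimal Sequencing of Capacity Expansion Projects under Uncertainty*, R.A.I.R.O. Recherche opérationnelle/Operations Research, Vol. 16, 1982, pp. 287-307.
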